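\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand*\d{\mathop{}\!\mathrm{d}}
\newcommand{\ind}{\perp \mkern-10mu \perp}
\newcommand{\e}{\mathrm{e}}

\title{On current-treatment hazards under unmeasured frailty:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hazard that depends only on current treatment within levels of an unmeasured
frailty may depend on past treatment once frailty is averaged out. The main
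theorem of Knudsen, Gabriel, Martinussen, Rytgaard and Sj\"olander states that
this is avoided exactly when the conditional hazard is additive in treatment
and frailty, or equivalently when frailty and treatment history are independent
among survivors. One implication of that theorem is false as stated: with an
irreversible treatment, a current-treatment Cox model can hold exactly although
additivity and independence both fail. We give a short proof of the full
equivalence for reversible treatments. It alternates rapidly between two
treatment histories and expands a square, and needs no smoothness or moment
conditions. Among the discrete treatments allowed by the theorem, the reversible
ones are precisely those for which it is true. All other implications are proved
in a few lines under the original assumptions, as is a version of the
equivalence that remains valid for irreversible treatments.
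\end{abstract}

\section{Introduction}

Analyses of time-varying treatments often use hazard models in which only the
present treatment level appears. The best known example is the marginal
structural Cox model of \citet{hernan2000}. Such a model assumes a Markov
property, namely that past treatment carries no further information about the
hazard. Unmeasured prognostic heterogeneity, or frailty, works against this
assumption, because past treatment determines how strongly the frail have been
removed from the risk set. \citet{sjolander2020} made this point in discrete
time, and \citet{putter2015} discuss history dependence induced by frailty in
multi-state models.

\citet[Theorem~1]{knudsen2025} give a continuous-time characterization. For a
hazard that is Markov given frailty, they assert the equivalence of three
statements: (1) the marginal hazard is Markov, (2) frailty and treatment history
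are independent among survivors, and (3) the conditional hazard is additive in
treatment and frailty. The difficult direction starts from (1), which constrains
just one average under the survivor frailty distribution, whereas (2) concerns
the whole distribution. Their proof passes from one to the other by letting the
conditional hazard range over all non-negative functions. Statement (1) concerns
a single fixed hazard and does not allow this. In fact the implication is false
for treatments with an absorbing state, which their assumptions admit. The
theorem therefore cannot be proved exactly as printed.

We give a short proof of the corrected theorem. It has two independent parts.
The first uses the original assumptions and compares two histories that differ
in one switching time. This replaces the case analysis, the limiting argument
and the differentiation of survivor densities in the earlier proof. The second
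supplies the missing implication whenever treatment changes can be undone:
alternating between two histories produces the geometric mean of their survivor
frailty densities, and a geometric mean of two densities integrates to one only
if they coincide. We are not aware of an earlier complete proof of this
implication, or of an earlier correction.

Several ingredients are known. That additivity preserves independence among
survivors was shown for baseline variables by \citet{aalen2015} and
\citet{strohmaier2015}; see \citet{piccininni2026} for a recent use of the
same factorization, and \citet{post2024} for the selection caused by
heterogeneous additive effects. The time-varying version of that implication,
the formula for the survivor density, and the use of chains of treatment changes
are from \citet{knudsen2025}. We reprove what we need. Comparing covariate paths
that agree on part of the time axis is familiar from the identification of mixed
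hazard models \citep{brinch2007}. Rapid alternation is the chattering
construction of control theory \citep{young1969,warga1972}, and our last step is
the standard identity relating Hellinger distance and affinity.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the
theorem and explains the idea of its proof, Section~\ref{sec:example} gives the
counterexamples, and Section~\ref{sec:discussion} concludes. The complete proof
of the theorem is in the Appendix.

\section{Notation and preliminaries}
\label{sec:setup}

We work in the setting of \citet{knudsen2025}, with an event time $T$, a frailty
$Z$ of arbitrary distribution, and a piecewise constant treatment $A(t)$
generated by a marked point process. The treatment history is
$\bar A(t)=(A(s):s<t)$, and all times lie in a follow-up interval $[0,\tau)$
with $\tau\le\infty$.

\subsection{The treatment process}

Given survival, the history and $Z$, treatment changes with hazard
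$\gamma(t\mid\bar a(t),z)$, and the new value has distribution
$\mu_t(\cdot\mid\bar a(t),z)$. Treatment is \emph{locally independent} of $Z$ if
neither depends on $z$ \citep{didelez2008}, and we then drop $z$ from the
notation. We include in this condition that $A(0)$ is independent of $Z$, as is
implicit in the likelihood used by \citet{knudsen2025}. Their assumption on the
possible changes is the following.

\begin{assumption}
\label{ass:mixing}
The hazard $\gamma(t\mid\bar a(t))$ is positive unless $a(t-)$ is absorbing,
and the support of $\mu_t(\cdot\mid\bar a(t))$ is determined by $a(t-)$. Writing
$a\to b$ when a change from $a$ to $b$ is permitted, any two treatment values
are joined by a finite chain of arrows, with directions ignored.
\end{assumption}

A history is \emph{valid} if it starts at a possible initial value and has
finitely many jumps, all permitted. The treatment values are those taken by
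valid histories. Since jump times are unrestricted,
\begin{equation}
\label{eq:reach}
\text{for every value $c$ and every $u>0$, some valid history reaches $c$
before time $u$ and stays there.}
\end{equation}
What matters for the theorem is whether the chains can be chosen to follow the
arrows.

\begin{definition}[Reversible treatment]
The treatment is \emph{reversible} if every value can be reached from every
other by a finite sequence of permitted changes.
\end{definition}

Under Assumption~\ref{ass:mixing}, this says that each change can be undone,
possibly in several steps. No detailed balance condition is involved. A drug
that can be both started and stopped is an example.

\subsection{Conditional and marginal hazards}

The hazard of $T$ given treatment history and frailty is assumed to be Markov:
\begin{equation}
\label{eq:conditional}
\lambda(t\mid\bar a(t),z)=h(t,a(t-),z)
\end{equation}
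for a measurable $h\ge0$. The marginal hazard $\lambda(t\mid\bar a(t))$
conditions on the treatment history alone.

We make explicit the conventions that underlie the calculations of
\citet{knudsen2025}. The cumulative versions of $h$ and $\gamma$ are finite
along valid histories. Conditioning on a history is defined by Bayes' formula,
and statements about histories refer to all valid ones. Finally, a hazard is
determined only up to null sets, so an identity between hazards is understood to
hold, for each history or treatment value, at almost every $t$ and almost
every $z$.

\section{When averaging over frailty preserves the Markov property}
\label{sec:main}

Let $L_t(\bar a)$ be the density of $Z$ among survivors at $t$ with history
$\bar a$, relative to the baseline distribution of $Z$. We regard it as a random
variable, so that $E\,L_t(\bar a)=1$. If the marginal hazard is $g(t,a(t-))$,
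then Bayes' formula gives
\[
\log L_t(\bar a)=\int_0^t\{g(s,a(s))-h(s,a(s),Z)\}\d s .
\]
For a history that alternates rapidly between $\bar a$ and $\bar b$, this
integral is close to the average of the integrals for $\bar a$ and $\bar b$. We
show in the Appendix that, for a reversible treatment, the limit
$\{L_t(\bar a)L_t(\bar b)\}^{1/2}$ still has mean one. Hence
\[
E\Bigl(\sqrt{L_t(\bar a)}-\sqrt{L_t(\bar b)}\Bigr)^2=1-2+1=0,
\]
and the survivor distribution is the same for both histories. This is part (b)
of the theorem below, whose proof is in Appendix~\ref{sec:proof}. Statements
1--3 are those of \citet{knudsen2025}.

\begin{theorem}
\label{thm:main}
Let the treatment be locally independent of $Z$, and let
Assumption~\ref{ass:mixing} and \eqref{eq:conditional} hold. Consider the
following statements.
\begin{enumerate}
\item[$1$.] $\lambda(t\mid\bar a(t))=g(t,a(t-))$ for some $g\ge0$.
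\item[$1^*$.] $Z\ind\bar A(t)\mid T\ge t,\,A(t-)$ for every $t>0$.
\item[$2$.] $Z\ind\bar A(t)\mid T\ge t$ for every $t>0$.
\item[$3$.] $h(t,a,z)=h_A(t,a)+h_Z(t,z)$ for some $h_A$ and $h_Z$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] Statements $1^*$, $2$ and $3$ are equivalent, and they imply $1$.
\item[(b)] If the treatment is reversible, then $1$ implies $2$, so all four
statements are equivalent.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:gap}
Statement $1^*$ locates the gap in the earlier proof. For two histories ending
in the same value $a$, statement 1 gives
\[
E\bigl[f(Z)\{L_t(\bar a)-L_t(\bar b)\}\bigr]=0
\]
for the one function $f=h(t,a,\cdot)$. \citet{knudsen2025} use this identity for
every $f\ge0$, which is exactly $1^*$. If statement 1 is read in that stronger
sense, as holding however the conditional hazard at time $t$ is chosen, then
part (a) is their theorem under their own assumptions, absorbing states
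included.
\end{remark}

\begin{remark}
\label{rem:multiplicative}
Reversibility is not needed for multiplicative frailty, $h(t,a,z)=z\,q(t,a)$
with $q>0$ and $Z\ge0$ non-degenerate. Here $L_t(\bar a)\propto\e^{-r_tZ}$,
where $r_t=\int_0^tq(s,a(s))\d s$. The survivor mean of $Z$ is strictly
decreasing in $r_t$, its derivative being minus the survivor variance. Two
histories with the same value at $t-$ agree on an interval just before $t$.
Under statement 1 they have the same survivor mean, and hence the same $r_s$,
for almost every $s$ in that interval. By continuity they have the same $r_t$,
which gives $1^*$.
\end{remark}

\section{Consequences of irreversible treatment}
\label{sec:example}

Consider an illness-death model in which everyone starts untreated, begins
treatment at rate one regardless of frailty, and never stops. Local independence
and Assumption~\ref{ass:mixing} hold. Let $Z$ be standard exponential and, for
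any $\beta\in\mathbb R$, put
\[
h(t,0,z)=z,\qquad h(t,1,z)=\frac{\e^\beta}{1+t}.
\]
Among untreated survivors at $t$, frailty is exponential with rate $1+t$, so
their marginal hazard is $1/(1+t)$. The hazard of the treated does not involve
$z$ and is unchanged by averaging. Thus
\[
\lambda(t\mid\bar a(t))=\frac{1}{1+t}\,\e^{\beta a(t-)}
\]
for every valid history, and statement 1 holds in the form of an exact Cox
model. Statement 2 fails, since among survivors who began treatment at time $u$,
frailty is exponential with rate $1+u$. Statement 3 fails, since
$h(t,0,z)-h(t,1,z)$ depends on $z$. This contradicts Theorem~1 of
\citet{knudsen2025}.

Frailty need not be irrelevant after treatment. Add an independent standard
exponential $Z'$ to both conditional hazards, and take $(Z,Z')$ as the frailty.
The survivor density factorizes, so the marginal hazard increases by $1/(1+t)$
for every history and the conclusions are unchanged. This describes an operation
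that removes individual susceptibility to one of two independent causes of
death.

The same obstruction arises from any set of treatment values that cannot be
left.

\begin{proposition}
\label{prop:sharp}
Let the treatment be locally independent of a non-degenerate $Z\ge0$ and satisfy
Assumption~\ref{ass:mixing}. Suppose that no permitted change leaves some
measurable, non-empty, proper subset $C$ of the treatment values. Then
$h(t,a,z)=1+z\,I(a\notin C)$ satisfies statement $1$, but neither $2$ nor $3$.
\end{proposition}

\begin{proof}
A history currently in $C$ has marginal hazard one. A history currently outside
$C$ has never been in $C$, so by Lemma~\ref{lem:bayes} in the Appendix its
marginal hazard is $1+E(Z\e^{-tZ})/E(\e^{-tZ})$. This proves 1. For $a\notin C$
and $b\in C$ we have $h(t,a,z)-h(t,b,z)=z$, so 3 fails, and 2 fails by
Theorem~\ref{thm:main}(a).
\end{proof}

If the treatment is not reversible, some value $b$ does not lead to all the
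others, and the values reachable from $b$, including $b$, form a set that cannot
be left. Provided this set is measurable, as it always is for a discrete
treatment, Proposition~\ref{prop:sharp} applies. Reversibility is then necessary
as well as sufficient for statements 1--3 to be equivalent for every $h$.

\section{Discussion}
\label{sec:discussion}

The marginal hazard reveals earlier selection only through the way frailty acts
at present. A reversible treatment can return to any level at which selection
took place, and Theorem~\ref{thm:main} shows that differences in selection
cannot then stay hidden. An irreversible treatment can permanently switch off
the component of frailty that was selected.

The warning of \citet{knudsen2025} therefore stands for treatments that can be
started and stopped: the two Markov properties together exclude any
treatment-frailty interaction on the additive hazard scale. By
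Remark~\ref{rem:multiplicative}, their illness-death example with multiplicative
frailty is also unaffected. For one-way treatments such as surgery, additivity
is sufficient to carry the conditional Markov property over to the marginal
hazard, but it is not necessary.

\appendix

\section{Proofs}

Expectations below are over the baseline distribution of $Z$, with the histories
held fixed. We write $H_t(\bar a)=\int_0^th(s,a(s),Z)\d s$. Inside time
integrals, $a(s)$ and $a(s-)$ are interchangeable.

\subsection{The survivor density}

The following form of Bayes' formula is Lemma~1 of \citet{knudsen2025}. We
derive it from the likelihood of a marked point process and the innovation
theorem \citep[Sections II.7 and II.4]{andersen1993}, both stated where they are
used.

\begin{lemma}
\label{lem:bayes}
Under local independence and \eqref{eq:conditional}, every valid history
satisfies
\begin{equation}
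\label{eq:bayes}
L_t(\bar a)=\frac{\e^{-H_t(\bar a)}}{E\,\e^{-H_t(\bar a)}},
\qquad
\lambda(t\mid\bar a(t))=E\{h(t,a(t-),Z)L_t(\bar a)\},
\end{equation}
and
\begin{equation}
\label{eq:normalizer}
\int_0^t\lambda(s\mid\bar a(s))\d s=-\log E\,\e^{-H_t(\bar a)}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Given $Z$, the likelihood of surviving to $t$ with a history $\bar a$ that jumps
at the times $s_j$ is
\[
\e^{-H_t(\bar a)}\times P(A(0)\in\d a(0))\,
\e^{-\int_0^t\gamma(s\mid\bar a(s))\d s}
\prod_j\gamma(s_j\mid\bar a(s_j))\d s_j\,\mu_{s_j}(\d a(s_j)\mid\bar a(s_j)).
\]
Only the first factor involves $Z$, so Bayes' formula gives $L_t(\bar a)$. By
the innovation theorem, the marginal hazard is the expectation of the
conditional hazard given survival and the history. This completes
\eqref{eq:bayes}. For $S(t)=E\,\e^{-H_t(\bar a)}>0$, Tonelli's theorem gives
\[
1-S(t)=\int_0^tE\{h(s,a(s),Z)\e^{-H_s(\bar a)}\}\d s
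=\int_0^t\lambda(s\mid\bar a(s))S(s)\d s .
\]
Thus $-\log S$ is absolutely continuous on $[0,t]$ with derivative
$\lambda(s\mid\bar a(s))$ almost everywhere, which is \eqref{eq:normalizer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\begin{proof}[Proof of part (a)]
By \eqref{eq:bayes}, two valid histories have the same survivor distribution at
$t$ if and only if $H_t(\bar a)-H_t(\bar b)$ is almost surely constant.

$3\Rightarrow2$: The term $h_Z$ cancels from this difference.

$2\Rightarrow1^*\Rightarrow1$: The first implication is immediate, and the
second follows from the formula for the marginal hazard in \eqref{eq:bayes}.

$1^*\Rightarrow3$: Let $a\to b$ and $0<u<v<t$. By \eqref{eq:reach}, take a valid
history that reaches $a$ before $u$ and stays there. Switch it permanently to
$b$, either at $u$ or at $v$. Both resulting histories are valid and end in $b$,
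so by $1^*$ the difference of their cumulative hazards,
\[
\int_u^v\{h(s,a,Z)-h(s,b,Z)\}\d s,
\]
is almost surely constant. One null set serves for all rational $u,v$, and these
integrals determine the integrand almost everywhere. So $h(s,a,z)-h(s,b,z)$ is
almost everywhere a function of $s$ alone. Adding and subtracting along the
chains of Assumption~\ref{ass:mixing} extends this to all pairs of values. Now
fix a value $a_0$, and take $h_Z(s,z)=h(s,a_0,z)$ and $h_A=h-h_Z$.
\end{proof}

\begin{proof}[Proof of part (b)]
Assume statement 1, and fix $t>0$ and valid histories $\bar a,\bar b$. Put
$k(s,c)=g(s,c)-h(s,c,Z)$ and, for the step functions $\bar c$ used below,
\[
L(\bar c)=\exp\int_0^tk(s,c(s))\d s .
\]
If $\bar c$ is valid, Lemma~\ref{lem:bayes} shows that $g$, like $h$, is
integrable along it, and that $L(\bar c)=L_t(\bar c)$ has mean one. Cut $[0,t)$
into $2n$ intervals of length $\delta=t/(2n)$. Let $\bar c_n$ follow $\bar a$ on
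the first, third, \dots\ of them and $\bar b$ on the others.

We first check that $E\,L(\bar c_n)=1$. Only the jumps of $\bar c_n$ at the cut
points can be forbidden. By reversibility, replace each forbidden jump by a
fixed finite sequence of permitted ones, made within the next $\varepsilon$
units of time. For small $\varepsilon$ this gives a valid history
$\bar c_{n,\varepsilon}$. For each of the finitely many values $c$ involved,
$g(\cdot,c)$ and $h(\cdot,c,Z)$ are integrable on $[\delta,t]$, by
\eqref{eq:reach}. Hence $L(\bar c_{n,\varepsilon})\to L(\bar c_n)$ as
$\varepsilon\to0$. Since $h\ge0$, these variables have a non-random upper bound
that does not depend on $\varepsilon$, so the limit also has mean one.

Now let $n\to\infty$. With $f(s)=k(s,a(s))-k(s,b(s))$, pairing each odd-numbered
interval with the next gives
\[
\Bigl|\log L(\bar c_n)-\tfrac12\log L(\bar a)-\tfrac12\log L(\bar b)\Bigr|
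\le\frac12\int_0^{t-\delta}|f(s)-f(s+\delta)|\d s\longrightarrow0
\]
for each value of $Z$, by continuity of translation in $L^1$. Since $g,h\ge0$,
every $L(\bar c_n)$ is at most the finite constant
$\exp\int_0^t\{g(s,a(s))+g(s,b(s))\}\d s$. Bounded convergence yields
$E\{L(\bar a)L(\bar b)\}^{1/2}=1$, and therefore
\[
E\Bigl(\sqrt{L(\bar a)}-\sqrt{L(\bar b)}\Bigr)^2=1-2+1=0 .
\]
Thus $L_t(\bar a)=L_t(\bar b)$ almost surely for any two valid histories, which
is statement 2.
\end{proof}

\end{document}
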